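# EXACT LAWS FOR THE QUALITY GAP IN CONVEX AND SHARE-MATCHING STOCHASTIC ROOT FINDING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The quality of an estimated root $X$ of an expectation $g$ is measured by the unobserved residual $g(X)$. For two large classes of problems in $\mathbf R^q$, we show that $n\ge q$ i.i.d. sample paths suffice to give $g(X)$ an exact law that is the same for every problem in the class.

The first class consists of share equations of random-utility models with increasing utilities and no ties. There, ordinary sample average approximation with a continuity correction has an exact Dirichlet law. It is also exactly minimax for the mean squared residual when the target shares are positive multiples of $1/(n+1)$.

The second class consists of gradients of convex functions whose slopes fill a known convex body. We construct a randomized estimator, determine all attainable laws, and identify the best one for the ball. As a consequence, $O((q+\log(1/\alpha))R^2/\varepsilon^2)$ sample functions yield, with probability $1-\alpha$, an $\varepsilon$-stationary point of any stochastic program with convex $R$-Lipschitz sample functions on a compact convex set. No smoothness is needed. For general monotone sample paths and $q\ge2$, no distribution-free law exists at any fixed sample size.

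## 1 INTRODUCTION AND MOTIVATION

A stochastic root-finding problem (SRFP) asks for a zero of a function $g$ that can be observed only through simulation. Sample average approximation (SAA) returns a zero $X_n$ of the average of $n$ sample paths. Pasupathy (2009) asks for the distribution of the *quality gap* $\|g(X_n)\|$, for the sample size that makes it small, and for the complexity of the problem. In his central limit theorem, the Jacobian of $g$ appears in the limit law of $X_n$ but cancels from that of $g(X_n)$. His finite-sample guarantee, however, pays for the size of the feasible set, and he reports that it is often conservative.

In one classical case the cancellation is exact. If $X$ is an order statistic from a continuous distribution function $H$, then $H(X)$ has a beta law whatever $H$ may be (Wilks 1941). This seems to depend on the ordering of the real line, which leads to the following questions.

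- Q.1 In several dimensions, can $g(X)$ have an exact finite-sample law that does not depend on the problem?
- Q.2 Which laws can be attained, and by which estimators?
- Q.3 Is the answer the same for monotone root finding as for convex simulation optimization?
- Q.4 What follows for sample sizing and complexity?

The answer to Q.1 is yes. For share equations with increasing utilities and no ties, continuity-corrected SAA has such a law (Theorem 1). For convex sample functions whose slopes fill a known convex body $K$, we show how to draw *exactly* from the law of the solution of $g(x)=W$. Here $W$ can have any polynomial density of degree at most $n-q$ on $K$ whose blossom, defined in Section 2, is nonnegative (Theorem 3). These are the only attainable laws, and on smooth problems with positive definite Hessians the symmetric estimator is unique (Theorem 4). The answer to Q.3 is no for every $q\ge2$ (Theorem 5). For Q.4, we obtain a smoothness-free sample size for Lipschitz convex programs (Theorem 6) and the exact minimax risk of share equations with targets on a grid (Theorem 7).

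The closest exact results concern coverage probabilities. Tukey (1947) obtains Dirichlet laws for regions cut off one at a time, whereas the cells in Theorem 1 are determined simultaneously by a system of equations. Robbins (1944) characterizes distribution-free tolerance limits on the line, and Theorem 4 is a multivariate counterpart. Campi and Garatti (2008) find the exact law of the violation probability of fully supported scenario programs, and we borrow their moment argument. Exact formulas for the density or signed count of random roots are also known (Skovgaard 1990; Almudevar, Field, and Robinson 2000; Nicolaescu 2016), but the resulting densities depend on the law of the noise.

On sample size, the closest result is that of Foster et al. (2019). For convex problems with bounded gradient variance, they prove a dimension-free bound that grows polylogarithmically with the smoothness constant, and they remove that dependence when $q=1$. For bounded subgradients, Theorem 6 removes it in every dimension, at a cost linear in $q$. The usual route through uniform convergence is unavailable, because uniform laws of large numbers can fail for convex subdifferentials (Tian and Royset 2025). To our knowledge, the multivariate laws below and their characterization are new.

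Section 2 fixes notation. Sections 3 and 4 derive the exact laws, Section 5 characterizes them, and Section 6 treats sample sizing and complexity. Section 7 concludes.

## 2 PROBLEM STATEMENT AND NOTATION

**Given:** i.i.d. random functions $Y_1,\dots,Y_n$ on a subset of $\mathbf R^q$, with mean $g$.

**Find:** a point $X$ at which $\|g(X)\|$ is small.

An *estimator* is a possibly randomized measurable function of the $n$ whole sample paths. We therefore count replications, not evaluations. An estimator is *distribution-free* over a class of problems if $g(X)$ has the same law for every problem in the class.

We use the following notation: (i) $\|\cdot\|$ is the Euclidean norm and $B(x,r)$ is the open ball; (ii) $K\subset\mathbf R^q$ is a known compact convex set with nonempty interior $K^\circ$; (iii) a *face* of $K$ is its intersection with a supporting hyperplane; (iv) $v^k=\prod_jv_j^{k_j}$ and $k!=\prod_jk_j!$; (v) $\bar h_I=|I|^{-1}\sum_{i\in I}h_i$ for nonempty $I\subset\{1,\dots,n\}$.

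The *blossom* of a polynomial $\phi$ of degree at most $m$ is the unique symmetric function $b(y_1,\dots,y_m)$ that is affine in each argument and satisfies $b(y,\dots,y)=\phi(y)$ (Ramshaw 1989). Let $\mathcal P_m(K)$ be the set of probability densities on $K$ that are polynomials of degree at most $m$ with $b\ge0$ on $K^m$. Two cases matter most.

- If $K$ is a simplex, then $b\ge0$ exactly when $b$ is nonnegative at all tuples of vertices. These values are the Bernstein coefficients of $\phi$. Hence $\mathcal P_m(K)$ consists of the mixtures of Dirichlet$(k_0+1,\dots,k_q+1)$ densities with $\sum k_j=m$.
- If $K$ is the unit ball and $\ell=\lfloor m/2\rfloor$, then $\mathcal P_m(K)$ contains
$$\phi(y)\propto(1-\|y\|^2)^\ell,\tag{1}$$
because its blossom is proportional to the symmetrization of $\prod_{i=1}^{\ell}(1-\langle y_{2i-1},y_{2i}\rangle)\ge0$.

We also need the polarization identity. If $\Phi$ is symmetric and affine in each of $n$ arguments, then
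$$\Phi(h_1,\dots,h_n)=\sum_{I\ne\emptyset}\gamma_I\,\Phi(\bar h_I,\dots,\bar h_I),\qquad \gamma_I=\frac{(-1)^{n-|I|}|I|^n}{n!}.\tag{2}$$
Indeed, $|I|^n\Phi(\bar h_I,\dots,\bar h_I)$ is the sum of $\Phi(h_{i_1},\dots,h_{i_n})$ over all index tuples from $I$. Inclusion–exclusion retains only the $n!$ tuples that use every index. Taking $\Phi=1$ shows that $\sum_I\gamma_I=1$.

## 3 SHARE EQUATIONS

Consider options $0,1,\dots,q$ and controls $x\in\mathbf R^q$. A replication has a random utility $U_0$ for option $0$ and random utilities $U_j(x_j)$ for the others, and it chooses an option of greatest utility. The utilities within a replication may depend on each other arbitrarily. We assume the following.

- (A1) For $j\ge1$, each realization of $U_j$ is continuous, strictly increasing, and onto $\mathbf R$.
- (A2) For each fixed $x$, the best option is unique with probability one.

Let $s_j(x)$ be the probability that option $j$ is chosen. The SRFP is $g(x)=s(x)-p=0$ for a given probability vector $p$. It includes quantile estimation ($q=1$), demand inversion, and semi-discrete optimal transport. The map $s$ need not be a gradient.

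Given positive totals $\tau_0,\dots,\tau_q$ summing to $n$, call $x$ a *sample-path root* if there is a nonnegative $n\times(q+1)$ matrix $z$ with row sums $1$ and column sums $\tau_j$, such that $z_{ij}>0$ only when $j$ is a best option of replication $i$ at $x$. This is SAA, with tied replications allowed to split.

**Theorem 1.** *Assume (A1) and (A2). Let $k_0,\dots,k_q$ be nonnegative integers, let $n=q+\sum_jk_j$, and let $\tau_j=k_j+q/(q+1)$. Then there is exactly one sample-path root $X_n$, and*
$$s(X_n)\sim\mathrm{Dirichlet}(k_0+1,\dots,k_q+1).$$

*Proof.* For a set $A$ of options, write $\tau(A)=\sum_{j\in A}\tau_j$. Then
$$\tau(A)\equiv-\frac{|A|}{q+1}\pmod 1.\tag{3}$$
Thus $\tau(A)$ is not an integer when $A$ is nonempty and proper.

*Existence.* Choose $M$ so that $U_j(-M)<U_0<U_j(M)$ for every replication and every $j\ge1$. Let $Z(x)$ be the set of row-stochastic matrices supported on the best options at $x$, and write $z_{\cdot j}$ for a column sum. Kakutani's theorem gives $x\in[-M,M]^q$ and $z\in Z(x)$ such that $x$ maximizes $\sum_{j\ge1}x_j(\tau_j-z_{\cdot j})$ over the cube.

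If $z_{\cdot j}>\tau_j$ for some $j\ge1$, then $x_j=-M$ and so $z_{\cdot j}=0$, a contradiction. If $z_{\cdot j}<\tau_j$ for some $j\ge 1$, then $x_j=M$ and so $z_{\cdot0}=0$. The column sums then total less than $n$, again a contradiction. Hence $x$ is a root.

*Uniqueness.* Let $x\ne x'$ be roots, labeled so that $A=\{j\ge1:x'_j>x_j\}$ is nonempty. Let $N$ be the number of replications with some best option in $A$ at $x$. By (A1), each of them has all its best options in $A$ at $x'$. Therefore $\tau(A)\le N\le\tau(A)$, contradicting (3).

*Structure.* At the root, take an extreme point $z$ of the set of admissible matrices. Its support, viewed as a bipartite graph on replications and options, has no cycle, since we could perturb $z$ both ways around one. The options in a connected component have an integer total. By (3) the graph is connected, so it is a tree with $n+q$ edges.

Suppose a replication has degree $r\ge2$. Deleting it leaves $r$ subtrees, whose option sets $A_1,\dots,A_r$ partition the options. Its edge into the $l$th subtree has a weight in $(0,1)$ that is congruent to $\tau(A_l)$ modulo $1$. That weight is therefore $1-|A_l|/(q+1)$. These weights sum to $r-1$, which forces $r=2$.

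Counting edges, the set $S$ of split replications has exactly $q$ members. A member of $S$ adjacent to option $j$ gives it the weight $|A'|/(q+1)$, where $A'$ is the set of options on that member's far side from $j$. For fixed $j$, these sets partition the other $q$ options. So $S$ gives each option the total $q/(q+1)$, and exactly $k_j$ other replications are assigned wholly to $j$.

*The law.* For any set $S$ of $q$ replications, let $X_S$ be the root computed from $S$ alone with $k=0$. By the preceding step, every member of $S$ has a tie at $X_S$. By independence and (A2), with probability one no other replication does.

Let $E_S$ be the event that the choices at $X_S$ of the replications outside $S$ have counts $k$. The preceding step shows that some $E_S$ occurs. Conversely, if $E_S$ occurs, then $X_S$ is a root of the full problem. In that case $X_S=X_n$, and $S$ is the set of replications with a tie at $X_n$. Thus exactly one $E_S$ occurs, with probability one.

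Put $V=s(X_{\{1,\dots,q\}})$, whose law does not depend on $k$. Given the replications in $S$, the other choices are multinomial. Hence, for bounded measurable $\psi$,
$$\mathrm E\,\psi(s(X_n))=\binom nq\frac{(n-q)!}{k!}\,\mathrm E[\psi(V)V^k].\tag{4}$$
Taking $\psi=1$ gives $\mathrm EV^k=q!\,k!/(q+\sum_jk_j)!$ for every $k$. These are the moments of the uniform law on the simplex, so $V$ is uniform. Then (4) is the stated Dirichlet law. ∎

If the entries of $(n+1)p$ are positive integers, take $k_j+1=(n+1)p_j$. This changes each usual SAA total $np_j$ by less than one, and gives
$$\mathrm E\,g(X_n)=0,\qquad \mathrm{Cov}\,g(X_n)=\frac{\mathrm{diag}(p)-pp^T}{n+2}.\tag{5}$$
For other targets one rounds, and the law is still known exactly.

With additive utilities $U_j(x_j)=x_j+\xi_j$, the root is a dual solution of a transportation linear program. For $n=q$, its tree structure is familiar from the tropical Cramer rule (Richter-Gebert, Sturmfels, and Theobald 2005). In this additive case, Theorem 1 says that the population masses of the empirical optimal transport cells are exactly Dirichlet, for every cost and source distribution satisfying (A2). Earlier distributional results for the transport potentials are asymptotic and need regularity conditions (del Barrio, González-Sanz, and Loubes 2024).

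## 4 SMOOTH AND CONVEX SAMPLE PATHS

In (4), $q$ replications locate a point and the other $n-q$ weight it. The same division of labor works when sample paths take a continuum of values.

Let $\mathrm{MD}(A_1,\dots,A_q)$ be the mixed determinant, that is, the symmetric multilinear form with $\mathrm{MD}(A,\dots,A)=\det A$. It is the average, over permutations $\sigma$, of the determinant whose $j$th row comes from $A_{\sigma(j)}$. Fix $n\ge q$ and $\phi\in\mathcal P_{n-q}(K)$ with blossom $b$. For differentiable maps $h_1,\dots,h_n$, define
$$\rho[h_1,\dots,h_n](x)=\binom nq^{-1}\sum_{|S|=q}\mathrm{MD}\big(\nabla h_i(x):i\in S\big)\;b\big(h_i(x):i\notin S\big).\tag{6}$$
This expression is symmetric, is affine in each $h_i$, and satisfies
$$\rho[h,\dots,h]=\phi(h)\det\nabla h.\tag{7}$$

**Theorem 2.** *Let the sample paths be continuous maps $K\to K$ that send each face into itself and are continuously differentiable on $K^\circ$, with $\mathrm E\sup\|\nabla Y_1\|<\infty$. Put $\rho_n=\rho[Y_1,\dots,Y_n]$.*

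*(i) With probability one, $\int_K\rho_n=1$. For bounded measurable $\psi$,*
$$\mathrm E\int_K\psi(g(x))\rho_n(x)\,dx=\int_K\psi(y)\phi(y)\,dy.$$

*(ii) Suppose that the sample Jacobians are all symmetric positive semidefinite. Alternatively, suppose that they have nonnegative diagonals and are all weakly diagonally dominant by rows, or all by columns. Then $\rho_n\ge0$, and if $X$ is drawn from $\rho_n$, then $g(X)$ has density $\phi$.*

*Proof.* (i) Let $h$ be $g$ or an average of sample paths. Faces are closed and convex, so $h$ sends each face into itself. The linear homotopy from $h$ to the identity therefore keeps $\partial K$ in $\partial K$, and $h$ has degree one over $K^\circ$. The area formula gives
$$\int_K\psi(h)\,\phi(h)\det\nabla h\,dx=\int_K\psi\phi\,dy.$$
With $\psi=1$, equations (2) and (7) yield $\int\rho_n=\sum_I\gamma_I=1$.

Since the $Y_i$ are independent and $\rho$ is affine in each of them, $\mathrm E\rho_n=\phi(g)\det\nabla g$. Fubini's theorem applies because $|\rho_n|\le C\sum_S\prod_{i\in S}\sup\|\nabla Y_i\|$, which has finite mean. The displayed formula with $h=g$ completes (i).

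(ii) A positive semidefinite matrix is a sum of matrices $vv^T$, and
$$\mathrm{MD}(v_1v_1^T,\dots,v_qv_q^T)=\det(v_1,\dots,v_q)^2/q!\ge0.$$
A matrix assembled from corresponding rows of row-dominant matrices is row-dominant, so its determinant is nonnegative by Gershgorin's theorem. The column case follows by transposition. Since $b\ge0$, every term of (6) is nonnegative. ∎

Part (i) needs no monotonicity, but its weights may be negative. Part (ii) makes them a probability law, also for some systems that are not gradients. For $K=[-1,1]^q$, the face condition says that the $j$th output equals $\pm1$ when $x_j=\pm1$.

For gradients of convex functions, smoothness can be dropped entirely. Let $\mathcal F_K$ be the set of convex $f:\mathbf R^q\to\mathbf R$ whose slopes fill $K$, in the sense that
$$\lim_{t\to\infty}f(tx)/t=\max_{y\in K}\langle x,y\rangle\quad\text{for all }x.$$
Examples are $\|x-\xi\|$ for the unit ball and $\max(\xi_0,x_1+\xi_1,\dots,x_q+\xi_q)$ for the simplex. Section 6 reduces Lipschitz convex programs on compact convex sets to this class.

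All subgradients of $f\in\mathcal F_K$ lie in $K$. For $w\in K^\circ$, the function $f-\langle w,\cdot\rangle$ has compact level sets, and its set of minimizers is $\partial f^*(w)$, where $f^*$ is the convex conjugate. This set is a single point $T_f(w)$ for almost every $w$ (Rockafellar 1970, Sections 23, 25, and 27). Let $W$ have density $\phi$, and let $\mu_f$ be the law of $T_f(W)$.

Additive constants play no role, so we normalize random sample functions to vanish at the origin. Their mean then lies in $\mathcal F_K$ by bounded convergence.

**Theorem 3.** *Let $n\ge q$ and $\phi\in\mathcal P_{n-q}(K)$. For all $f_1,\dots,f_n\in\mathcal F_K$, the alternating sum*
$$\mu_n=\sum_{I\neq\emptyset}\gamma_I\,\mu_{\bar f_I}\tag{8}$$
*is a probability measure. If the $f_i$ are i.i.d. with mean $F$ and $X$ is drawn from $\mu_n$, then $X$ has the same law as $T_F(W)$. In particular, if $F$ is differentiable, then $g(X)=\nabla F(X)$ has density $\phi$.*

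*Proof.* First let $f\in\mathcal F_K$ be smooth. Almost every $w\in K$ has exactly one preimage under $\nabla f$. By the area formula, $\mu_f$ has density $\phi(\nabla f)\det\nabla^2f$.

For general $f$, let $f^\eta$ be its convolution with a smooth probability density supported in $B(0,\eta)$. Then $f^\eta$ is smooth and convex, and $|f^\eta-f|\le C\eta$ with $C$ depending only on $K$. Hence $f^\eta\in\mathcal F_K$. The first two derivatives of $f^\eta$ are bounded independently of $f$, and smoothing commutes with averages and expectations.

Let $\mu_n^\eta$ be (8) for the smoothed functions. By (2) and (7), it has density $\rho[\nabla f_1^\eta,\dots,\nabla f_n^\eta]$. This is nonnegative because the Hessians are positive semidefinite. By independence, its expectation is $\phi(\nabla F^\eta)\det\nabla^2F^\eta$. Thus
$$\mu_n^\eta\ge0,\qquad\mu_n^\eta(\mathbf R^q)=1,\qquad \mathrm E\mu_n^\eta=\mu_{F^\eta}.\tag{9}$$

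Let $\eta\to0$ along a sequence. For almost every $w$, the point $T_{f^\eta}(w)$ minimizes $f-\langle w,\cdot\rangle$ to within $2C\eta$. That function has compact level sets and a unique minimizer, so $T_{f^\eta}(w)\to T_f(w)$. Hence $\mu_{f^\eta}\to\mu_f$ weakly for every $f\in\mathcal F_K$.

The sum (8) is finite, so $\mu_n^\eta\to\mu_n$ weakly and $\mu_n$ is a probability measure. Bounded convergence in (9) gives $\mathrm E\mu_n=\mu_F$. ∎

Each $\mu_{\bar f_I}$ is the law of a randomly shifted SAA solution on a subsample. Formula (8) is thus a jackknife that removes all the bias from this law, and convexity keeps the result nonnegative.

For example, take $q=1$, $n=3$, $f_i=|x-\xi_i|$ with distinct $\xi_i$, and $\phi(y)=\frac34(1-y^2)$. Each extreme observation receives the mass $(7-8+1)/6=0$, and the middle one receives $(13-8+1)/6=1$. The estimator is the sample median. In $\mathbf R^q$, the choice $f_i=\|x-\xi_i\|$ gives a randomized spatial median whose true spatial rank $\nabla F(X)$ has density (1) for every atomless distribution.

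The positivity used here is that of mixed Monge–Ampère measures; see, for example, Passare and Rullgård (2004). Determinantal weights have also been used to remove the bias of least squares (Dereziński, Warmuth, and Hsu 2022).

## 5 ATTAINABLE LAWS

We next show that Theorem 3 gives every distribution-free law. Let $\mathcal F_K^+$ consist of the smooth members of $\mathcal F_K$ whose Hessians are everywhere positive definite. Their gradients are diffeomorphisms onto $K^\circ$.

The proof starts from an observation familiar in unbiased estimation (Halmos 1946) and Bernoulli factories (Keane and O'Brien 1994). The probability of any outcome is a polynomial with nonnegative coefficients in the sampling probabilities.

**Theorem 4.** *Let $\nu$ be a probability measure on $\mathbf R^q$. An estimator based on $n$ sample functions can have $\nabla F(X)\sim\nu$ for every sampling law on $\mathcal F_K^+$ if and only if $n\ge q$ and $\nu$ has a density in $\mathcal P_{n-q}(K)$. Any such estimator that is symmetric in its inputs has conditional law (8) on inputs from $\mathcal F_K^+$.*

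*Proof.* Sufficiency is Theorem 3. For necessity we use only finitely supported sampling laws.

*Test functions.* For $y\in K^\circ$ and $a>0$, we construct $f_{y,a}\in\mathcal F_K^+$ with gradient $y+ax$ near $x=0$. Put
$$u(x)=\langle y,x\rangle+\chi(\|x\|),\qquad v(x)=\log\int_Ke^{\langle x,z\rangle}dz-C.$$
Here $\chi$ is smooth, $\chi(r)=r^2/2$ near $0$, $\chi''>0$, and $\chi'<\mathrm{dist}(y,\partial K)$. The constant $C$ is chosen so that $v(0)<u(0)-1$.

Let $\theta$ be smooth and convex with $\theta(t)=|t|$ for $|t|\ge1$, and put $f=(u+v+\theta(u-v))/2$. Its gradient is a convex combination of $\nabla u$ and $\nabla v$, so it lies in $K$. Its Hessian dominates the same combination of two positive definite Hessians. Also, $f\ge v$ everywhere and $f=u$ near $0$. Since $v\in\mathcal F_K$, we get $f\in\mathcal F_K^+$. Set $f_{y,a}(x)=f(ax)/a$.

Now sample $f_{y_i,a_i}$ with probability $t_i$, for $i=1,\dots,N$. Write $y(t)=\sum t_iy_i$ and $a(t)=\sum t_ia_i$. The map $\nabla F$ is injective and equals $y(t)+a(t)x$ near $0$. So, for all small $r$ and all $t$,
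$$\nu\big(B(y(t),a(t)r)\big)=\Pr\nolimits_t\{\|X\|<r\}.\tag{10}$$
Conditioning on the sample shows that the right side is a homogeneous polynomial of degree $n$ in $t$ with nonnegative coefficients.

*The density is a polynomial.* Take $N=q+1$, all $a_i=1$, and affinely independent $y_i$. By (10), the function $y\mapsto\nu(B(y,r))/\mathrm{vol}\,B(0,r)$ is a polynomial of degree at most $n$ on their simplex. As $r\to0$, these functions converge to $\nu$ as distributions. Finite-dimensional spaces are closed, so $\nu$ has a polynomial density inside the simplex. The interiors of such simplices cover the connected set $K^\circ$, and $\nu(K^\circ)=1$. Hence $\nu$ has a single polynomial density $\phi$.

*Its degree and blossom.* Return to general $y_i$ and $a_i$. Divide (10) by $\mathrm{vol}\,B(0,r)$ and let $r\to0$. It follows that
$$Q(t)=a(t)^q\phi(y(t))$$
agrees on the probability simplex with a homogeneous polynomial of degree $n$ with nonnegative coefficients.

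Take $N=2$ and $a_1\ne a_2$, and choose $y_1-y_2$ so that the top-degree part of $\phi$ does not vanish there. Comparing degrees gives $q+\deg\phi\le n$.

Put $m=n-q$ and let $b$ be the blossom of $\phi$ in $m$ variables. A homogeneous polynomial of degree $n$ is determined by its values on the simplex, so ours is
$$\Big(\sum_ia_it_i\Big)^q\sum_{i_1,\dots,i_m}t_{i_1}\cdots t_{i_m}\,b(y_{i_1},\dots,y_{i_m}).$$
For $N=n$, its coefficient of $t_1\cdots t_n$ is
$$q!\,m!\sum_{|S|=q}b(y_i:i\notin S)\prod_{i\in S}a_i\ \ge0.$$
Set $a_1=\dots=a_q=1$ and let the other $a_i$ tend to $0$. This gives $b(y_{q+1},\dots,y_n)\ge0$. By continuity, $b\ge0$ on $K^m$.

*Uniqueness.* Under a finitely supported sampling law, $\nabla F$ is injective, so $X$ must have law $\mu_F$. Thus the given estimator and (8) produce the same homogeneous polynomial in the sampling probabilities. For a symmetric estimator, the coefficients of this polynomial are multinomial multiples of its conditional laws. Those laws therefore agree. ∎

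Gradients of convex functions are monotone maps, so one might expect an exact law for all monotone SRFPs. Let $\mathcal M_K$ be the set of smooth diffeomorphisms $\mathbf R^q\to K^\circ$ whose Jacobians have positive definite symmetric part.

**Theorem 5.** *If $q\ge2$, then for no $n$ is there an estimator that is distribution-free over the problems whose sample paths and mean lie in $\mathcal M_K$.*

*Proof.* Suppose there is one. By the proof of Theorem 4, its residual has a polynomial density $\phi$. Choose $y\in K^\circ$ with $\phi(y)>0$.

Put $Jx=(-x_2,x_1,0,\dots,0)$ and $c=2^n$. Take a smooth $\zeta:\mathbf R^q\to[0,1]$ that equals $1$ near $0$, is supported in $B(0,\delta)$, and satisfies $\|x\|\,\|\nabla\zeta(x)\|\le1/(2c)$. A slowly varying function of $\log\|x\|$ will do. For $|\beta|\le c$, define
$$h_\beta(x)=\nabla f_{y,1}(x)+\beta\zeta(x)Jx.$$
For small $\delta$, these maps take values in $K^\circ$, and $\nabla^2f_{y,1}=I$ on $B(0,\delta)$. Since $J$ is skew, the symmetric part of $\nabla h_\beta$ is at least $I/2$ on that ball. Each $h_\beta$ is therefore an injective local diffeomorphism. It agrees with $\nabla f_{y,1}$ outside a compact set, so it is proper as a map into $K^\circ$, and hence onto. Thus $h_\beta\in\mathcal M_K$.

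Consider two problems. In the first, every sample path is $h_c$. In the second, the sample paths are $h_c$ and $h_{-c}$ with equal probability, so the mean is $h_0$. In each, $X$ has the continuous density $\phi(g)\det\nabla g$. At the origin, these densities equal $\phi(y)(1+c^2)$ and $\phi(y)$, respectively.

With probability $2^{-n}$, the second problem produces the data of the first. Hence $1\ge2^{-n}(1+c^2)$, which is false. ∎

The parallel between root finding and optimization thus breaks down for exact inference. The obstruction is rotation in the sample paths that cancels in the mean, which gradients cannot exhibit.

## 6 SAMPLE SIZING AND COMPLEXITY

For a convex function $F$ on a compact convex set $\mathfrak D$, define
$$\mathrm{gap}(x)=\inf\{\|w\|:F(z)\ge F(x)+\langle w,z-x\rangle\text{ for all }z\in\mathfrak D\}.$$
At interior points of differentiability this is the quality gap $\|\nabla F(x)\|$. In general it is the residual of the optimality condition at $x$ itself. If $F$ has a sharp minimum, only the exact minimizer has a small gap.

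**Theorem 6.** *Let $n\ge q$ and $\ell=\lfloor(n-q)/2\rfloor$.*

*(i) Let $K$ be the unit ball, and let the sample functions lie in $\mathcal F_K$ and have a differentiable mean. The estimator (8) with density (1) satisfies*
$$\|g(X)\|^2\sim\mathrm{Beta}(q/2,\ell+1).$$
*For every estimator that is distribution-free over $\mathcal F_K^+$, the quality gap on that class is stochastically at least as large.*

*(ii) Let the sample functions be convex and $R$-Lipschitz on a compact convex set $\mathfrak D\subset\mathbf R^q$, with mean $F$. Let $0<\varepsilon\le R$ and $0<\alpha<1$. If*
$$n\ \ge\ q+\frac{R^2}{\varepsilon^2}\Big(2q+5\log\frac1\alpha\Big),$$
*then an estimator depending only on the sample, $\mathfrak D$, $R$, and $\varepsilon$ satisfies $\Pr\{X\in\mathfrak D\text{ and }\mathrm{gap}(X)\le\varepsilon\}\ge1-\alpha$.*

*Proof.* (i) The beta law follows from Theorem 3 in polar coordinates. By Theorem 4, any competitor has a density $\phi\in\mathcal P_m(K)$, where $m=n-q$. For a unit vector $e$, expand its blossom at $re=\frac{1+r}2e+\frac{1-r}2(-e)$. This gives
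$$\phi(re)=\sum_{j=0}^mc_j(e)(1+r)^j(1-r)^{m-j},\qquad c_j(e)\ge0.$$
With $r=\tanh t$ and $t\ge0$,
$$\frac{\phi(re)+\phi(-re)}{(1-r^2)^\ell}=2\sum_{j=0}^mc_j(e)\frac{\cosh((2j-m)t)}{(\cosh t)^{m-2\ell}}.$$
If $m$ is even, the denominators on the right equal $1$. If $m$ is odd, they equal $\cosh t$, and $|2j-m|\ge1$. In both cases every term is nondecreasing in $t$.

Averaging over $e$ shows that the competitor's radial density has a nondecreasing ratio to the radial density of (1). This implies the stochastic ordering.

(ii) Put $R'=(R^2+\varepsilon^2)^{1/2}$, and extend each sample function by
$$\tilde f(x)=\min_{z\in\mathfrak D}\{f(z)+R'\|x-z\|\}.$$
Then $\tilde f=f$ on $\mathfrak D$, and $\tilde f\in\mathcal F_K$ for the ball $K$ of radius $R'$. Write $\tilde F=\mathrm E\tilde f$.

Let $x\notin\mathfrak D$ have projection $z_0$ onto $\mathfrak D$, and put $d=\|x-z_0\|$. For $z\in\mathfrak D$, the projection inequality and the Cauchy–Schwarz inequality give
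$$R'\|x-z\|\ge R'\big(d^2+\|z-z_0\|^2\big)^{1/2}\ge\varepsilon d+R\|z-z_0\|.$$
Hence $\tilde f(x)\ge f(z_0)+\varepsilon d$, and so $\tilde F(x)\ge\tilde F(z_0)+\varepsilon d$. Every subgradient of $\tilde F$ outside $\mathfrak D$ therefore has norm at least $\varepsilon$.

Apply Theorem 3 to the extended functions, with (1) rescaled to $K$. We have $W\in\partial\tilde F(T_{\tilde F}(W))$. So whenever $\|W\|<\varepsilon$, the point $T_{\tilde F}(W)$ lies in $\mathfrak D$ and has gap less than $\varepsilon$.

Write $\|W\|^2/R'^2$ in law as $A/(A+A')$, where $A$ and $A'$ are independent chi-squared variables with $q$ and $2\ell+2$ degrees of freedom. With $\lambda=\varepsilon^2/R^2\le1$, the failure probability is at most
$$\Pr\{A\ge\lambda A'\}\le\mathrm Ee^{(A-\lambda A')/4}=2^{q/2}(1+\lambda/2)^{-(\ell+1)}\le e^{0.4q-0.2\lambda(n-q)}\le\alpha.$$
Here we used $\log(1+\lambda/2)\ge0.4\lambda$ and $\ell+1\ge(n-q)/2$. ∎

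The sample size in (ii) involves no covering number, diameter, or smoothness constant. In (i), the mean squared gap is exactly $q/(n+2)$ when $n-q$ is even. At a fixed regular root, the limiting law of SAA corresponds to a mean squared gap of at most $1/n$. So an exact law on the ball costs a factor of about $q$ relative to this bound, and (i) shows that the cost is unavoidable.

For share equations there is no such cost. The next result compares corrected SAA with all estimators, distribution-free or not. Its proof uses the Ramsey reduction to order-invariant rules of Moran, Snir, and Manber (1985). Yu and Chow (1991) prove a related minimax result for distribution functions.

**Theorem 7.** *Suppose the entries of $(n+1)p$ are positive integers. Over share equations satisfying (A1) and (A2),*
$$\inf_X\ \sup\ \mathrm E\sum_{j=0}^q(s_j(X)-p_j)^2=\frac{1-\|p\|^2}{n+2},$$
*where the infimum is over all estimators based on $n$ replications. The root of Theorem 1 with $k_j+1=(n+1)p_j$ attains it.*

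*Proof.* The upper bound is (5). For the lower bound, fix an estimator and take $U_0=0$ and $U_j(x_j)=x_j+j\xi$, with $\xi$ real. The values of $\xi$ for which option $j$ is best at $x$ form an interval $I_j(x)$.

*Choice of distribution.* Given distinct positive integers $a_1,\dots,a_{n+2}$, add an independent uniform$(0,1)$ variable to each, and compute $X$ from the first $n$ results. For each $j$, record two probabilities: that the $(n+1)$st result lies in $I_j(X)$, and that both of the last two do.

Fix $\eta>0$. Color each $(n+2)$-element set by these probabilities, for all orderings of the set, rounded down to multiples of $\eta$. Ramsey's theorem gives an infinite set $H$ on which the probabilities depend, up to $\eta$, only on the relative order of their arguments.

Let $\xi$ be a uniform draw from a finite subset of $H$, plus a uniform$(0,1)$ variable. Then (A2) holds. Take the subset so large that $n+2$ draws have distinct integer parts with probability at least $1-\eta$.

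The moments $\mathrm Es_j(X)$ and $\mathrm Es_j(X)^2$ are the probabilities that one and two fresh draws lie in $I_j(X)$. The $n$ sample points leave $n+1$ slots. In a uniformly random order, one fresh draw falls in a given slot with probability $1/(n+1)$. Two fresh draws fall in slots $r$ and $r'$ with probability $(1+\mathbf 1_{r=r'})/((n+1)(n+2))$.

*A reference configuration.* By the choice of $H$, we may evaluate these moments, up to $O(\eta)$, on any configuration in $H$ with the right relative orders. Take $n$ elements of $H$, presented in random order, with $M$ further elements of $H$ in each slot. Perturb all of them as above and compute $X$ from the $n$ chosen elements.

Fix $j$. Let $\lambda_r$ be the fraction of the points in slot $r$ that lie in $I_j(X)$, and put $\Lambda=\sum_r\lambda_r$. The risk in coordinate $j$ under our distribution is then
$$\mathrm E\left[\frac{\Lambda^2+\sum_r\lambda_r^2}{(n+1)(n+2)}-\frac{2p_j\Lambda}{n+1}+p_j^2\right]+O(\eta+1/M),\tag{11}$$
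with constants depending only on $n$.

Call two points *separated* if exactly one of them lies in $I_j(X)$. By the choice of $H$, all pairs in a slot are separated with the same probability, up to $4\eta$. An interval separates at most two of the $M-1$ consecutive pairs. So every pair in the slot is separated with probability at most $2/(M-1)+4\eta$, and
$$\mathrm E\lambda_r(1-\lambda_r)=O(\eta+1/M).$$

We may therefore round each $\lambda_r$ in (11) to $0$ or $1$ without changing the order of the error. If $L$ of them round to $1$, the bracket becomes
$$h(L)=\frac{L(L+1)}{(n+1)(n+2)}-\frac{2p_jL}{n+1}+p_j^2.$$
The difference $h(L+1)-h(L)$ has the sign of $(L+1)/(n+2)-p_j$. Hence $h$ is minimized over the integers at $L=(n+1)p_j$, where it equals $p_j(1-p_j)/(n+2)$. Sum over $j$, let $M\to\infty$, and let $\eta\to0$. ∎

## 7 REMARKS AND OPEN QUESTIONS

The cancellation of the Jacobian in the central limit theorem for the quality gap has an exact finite-sample form. The density $\phi(g)\det\nabla g$ is a polynomial in expectations, so it has an unbiased estimator. Topological degree gives that estimator total mass one, and convexity or diagonal dominance makes it nonnegative.

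Three questions remain open here. First, the root in Theorem 1 is a linear-programming solution when utilities are additive, but we have no efficient method for sampling from (8) in general. Second, Theorem 6(i) proves optimality only among distribution-free estimators, so we do not claim that the dependence on $q$ in Theorem 6(ii) is minimax. Third, all our exact laws use independent replications, and we do not know what replaces them under Latin hypercube or quasi-Monte Carlo sampling.
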